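\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cost}{\mathsf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\clip}{\mathsf{clip}}

\title{The Price of a Layer:\\ Sharp Depth--Width Trade-offs for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How wide must a ReLU network with $D\geq 2$ layers be in order to reproduce, under square loss, an arbitrary network of width $n$ with $L>D$ layers? We prove upper and lower bounds that give the following answers.
\begin{enumerate}
\item In fixed input dimension $d\geq 2$, one layer can always be removed at width $O(n^{d+1})$, and at every depth there are networks for which width $\Omega(n^{d})$ is necessary. The worst-case cost of flattening $L$ layers into two is $\Theta(n^{d(L-2)+1})$.
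\item With no restriction on the dimension, the worst-case cost is $2^{\Theta(nL/D)}$. For networks whose weight matrices have rank at most $m$, it is $(en/m)^{\Theta(mL/D)}$.
\item For every target function and every input distribution on a ball, passing from $D$ to $D+1$ layers multiplies the exponent of the approximation rate by at most $d+1$. Every factor below $d$ is exceeded by a Lipschitz function under the uniform distribution.
\end{enumerate}
Counting oscillations or linear regions gives only the width bound $n^{L/D}$ and the factor $1+1/D$, which suggests that each new layer is worth less than the previous one. Our results show that as soon as $d\geq 2$, the worth of a layer does not fade with depth. The lower bounds come from a layer of $O(n)$ units that folds about $n^d$ small cubes onto a single cube, although no hyperplane meets more than $2^{d-1}$ of them.
\end{abstract}

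\section{Introduction}
A single layer of ReLU units can approximate any continuous function on a ball \cite{leshno}, and does so at a dimension-free rate when the Fourier transform of the function decays fast enough \cite{barron}. Two layers suffice to compute every continuous piecewise linear function exactly \cite{brunck}. What further layers buy is therefore economy, and the basic quantitative question about depth is how much width it takes to replace a layer.

Work on \emph{depth separation} gives lower bounds on this exchange rate. Replacing two nonlinear layers by one can require width exponential in the dimension \cite{eldan,daniely}. At larger depths, the classical tool is to count oscillations along a line. A network of width $n$ and depth $L$ can oscillate about $n^L$ times, so a network of depth $D$ needs width about $n^{L/D}$ to follow it \cite{telgarsky}; see \cite{arora,chatziafratis} for refinements. Counting linear regions in $\RR^d$ does no better. The maximal number of regions has order $n^{dL}$ \cite{montufar}, and $d$ cancels when two depths are compared. For adjacent depths both methods give $n^{1+1/D}$, which is barely superlinear when $D$ is large.

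The same count governs the known results on approximation rates at fixed depth. It underlies the lower bounds for smooth functions in \cite{yarotsky,safranshamir}. Bresler and Nagaraj \cite{bresler} showed that it is tight for classes $\mathcal G_K$ defined by a fractional Fourier moment: with $N$ units in $D\leq K$ layers, the square loss has order $N^{-D/K}$ in their normalization. The sharper bounds of \cite{liaoming,liaomingyu} also have exponents proportional to $D$. On all of these classes, one more layer multiplies the exponent by $1+1/D$. The hard function in \cite{bresler} is univariate, and this leaves open how much a layer can do for a general function of $d$ variables.

The closest earlier result is the recent hierarchy theorem of Safran \cite{safranlayers}. For every fixed depth, it gives functions on $\RR^d$ that have networks of width polynomial in $d$, but that require width exponential in $d$ once a layer is removed. This was the first exponential separation between all adjacent depths. It is a statement about growing dimension, so it does not say how the cost grows with $n$ for a given $d$, or what the largest possible cost is.

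In this paper we bound the exchange rate from both sides, at every depth and in every dimension $d\geq2$. Removing one layer from a network of width $n\geq 8d$ costs, in the worst case, a width between
$$\Big(\frac{n}{5d}\Big)^d\qquad\text{and}\qquad 3n\Big(\frac{en}{d}\Big)^d .$$
Thus the price of a layer is essentially its number of linear regions. We find the exact exponent for flattening to two layers, and the dimension-free cost of any reduction of depth up to a constant factor in the exponent. For approximation rates, the largest factor that a layer can gain lies between $d$ and $d+1$. None of the lower bounds restricts the weights of the competing network.

\paragraph{Organization.}
Section~\ref{sec:notation} sets up the problem and Section~\ref{sec:ideas} describes the two constructions informally. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:technical} collects the lemmas from which Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:rates} deduce them.

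\section{Notation, Problem Setup, and Rank}
\label{sec:notation}

\paragraph{Notation.}
Let $\sigma(t)=\max(0,t)$, $\clip(t)=\sigma(t)-\sigma(t-1)$ and $[b]=\{1,\dots,b\}$. A \emph{layer} of size $n_i$ is a map $f_i(z)=\sigma(W_iz-T_i)$ with values in $\RR^{n_i}$, where $\sigma$ acts coordinatewise. A \emph{network} of depth $L$ is a function $x\mapsto\langle a,f_L\circ\dots\circ f_1(x)\rangle$ on $\RR^d$. Its \emph{width} is $\max_i n_i$ and its number of \emph{units} is $\sum_i n_i$. As in \cite{bresler}, depth counts only the nonlinear layers. Layers have nonnegative outputs, so appending identity layers raises the depth without changing the function or the width.

\paragraph{The representation problem.}
Let $B_d(r)$ be the closed Euclidean ball of radius $r$ and let $\mu$ be a probability measure on it. The \emph{loss} of $\hat f$ for a target $f$ is $\int(f-\hat f)^2\,d\mu$. We measure the value of depth in two ways.

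First, let $\cost_D(f)$ be the least $S$ with the following property: for every $\mu$ and every $\epsilon>0$, some network of depth $D$ and width at most $S$ has loss at most $\epsilon$. We ask how large $\cost_D(f)$ can be when $f$ is itself a deeper network.

Second, fix $\mu$ and any $f\in L^2(\mu)$. Let $E_D(f,N)$ be the infimum of the loss over networks of depth $D$ with at most $N$ units. The \emph{exponent} of $f$ at depth $D$ is
$$\alpha_D(f)=\sup\{\alpha\geq0:\ E_D(f,N)=O(N^{-\alpha})\}.$$
We ask how much larger $\alpha_{D+1}(f)$ can be than $\alpha_D(f)$.

\paragraph{Rank.}
A network has \emph{rank} at most $m$ if each matrix $W_i$ does. A network of width $n$ always has rank at most $n$, and $W_1$ always has rank at most $d$. We write
$$R(n,m)=\sum_{i=0}^{m}\binom ni .$$
Recall that $R(n,m)\leq(n+1)^m$, and that $R(n,m)\leq(en/m)^m$ for $1\leq m\leq n$. Two familiar architectures have small rank.

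\begin{example}
In a composition of triangle waveforms, as used in \cite{telgarsky,bresler}, all units of a layer read the same scalar. Such a network has rank one.
\end{example}

\begin{example}
Consider a residual network made of blocks $z\mapsto z+B\sigma(Az-T)$, with $z\in\RR^m$ and $n$ hidden units per block. Writing $z=\sigma(z)-\sigma(-z)$ turns it into a network of width $n+2m$ and rank at most $m$.
\end{example}

\section{Trading Depth for Width}
\label{sec:ideas}
The proofs rest on three ideas.
\begin{enumerate}
\item To remove a layer, we guess which of its units are active. Under each guess the layer is affine and merges into the next one. One layer later, a large negative input switches off all wrong guesses. Selecting a linear region by large weights is a known device \cite{villani}. The saving here is that the two layers which remain need no guessing.
\item On a cube that meets none of the hyperplanes of its first layer, a network loses that layer. Deleting a layer on a region where it is affine is a step we take from \cite{safranmax}.
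\item One layer can map each of many small cubes onto the whole domain. This is the folding of \cite{montufar,telgarsky} and the frequency multiplication of \cite{bresler}. Our new ingredient is to place the cubes so that a competing layer needs a separate unit for almost every cube that it cuts.
\end{enumerate}
To see the third idea, take $d=2$. Subtracting a staircase function from each coordinate uses $O(b)$ units and superimposes $b^2$ small squares arranged in a grid. A competitor cuts all of these squares with just $b$ vertical lines. Now let the two staircases take values in $\RR^2$, which requires no extra units. The centers of the squares become the sums $q_{1,a}+q_{2,a'}$, and the vectors $q_{j,a}$ can be perturbed freely. After a generic perturbation no three centers are collinear. If the squares are small enough, a line therefore meets at most two of them.

A competing layer with far fewer than $b^2$ units is then affine on most of the squares. Inside such a square, the target and the competitor have each lost one layer, and the argument starts again. The shallower network runs out of layers first.

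\section{Main Results}
\label{sec:main}

\begin{theorem}\label{thm:upper}
Let $2\leq D<L$, and let $f$ be a network of depth $L$ and width at most $n$, with $N$ units.
\begin{enumerate}
\item If $W_1$ has rank at most $m$, then $\cost_D(f)\leq(L-D+2)\,n\,R(n,m)^{L-D}$. This always applies with $m=d$.
\item If $f$ has rank at most $m$, then $\cost_D(f)\leq(k+2)\,n\,R(n,m)^{k}$, where $k=\big\lceil\frac{L-D}{\lfloor D/2\rfloor}\big\rceil$.
\item In all cases, $\cost_D(f)\leq N\,2^{N/\lfloor D/2\rfloor}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:upper}.

\begin{remark}
The proof gives one sequence of depth $D$ networks, independent of $\mu$, which at each point eventually equals $f$. The weights grow along the sequence and the width stays fixed. We do not claim that a single network of this width equals $f$ everywhere.
\end{remark}

The next theorem shows that these bounds have the right form, even when a constant loss is allowed.

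\begin{theorem}\label{thm:lower}
Let $2\leq D<L$, $2\leq m\leq d$ and $n\geq8m$. Put
$$k=\Big\lceil\frac{L-D}{D-1}\Big\rceil,\qquad X=\Big(\frac{n}{5m}\Big)^{mk},\qquad B_0=\frac1{2880}.$$
There are a network $f:\RR^d\to[0,1]$ of depth $L$, width at most $n$ and rank at most $m$, and a probability measure $\mu$ on $B_d(r)$, such that every network $\hat f$ of depth $D$ with at most $X$ units satisfies
$$\int\big(f(x)-\hat f(x)\big)^2\mu(dx)\geq B_0 .$$
If $\hat f$ is only assumed to have width at most $X$, the loss is at least $2^{2-D}B_0$, and so $\cost_D(f)>X$. When $D=2$, the same conclusions hold with $X$ replaced by $Xn/(3m^2)$.
\end{theorem}

The proof is in Section~\ref{sec:lower}. Together the two theorems give the following laws.

\begin{corollary}\label{cor:laws}
Let $2\leq D<L$, and let $\cost$ be the largest value of $\cost_D(f)$ over networks $f$ on $\RR^d$ of depth $L$, width at most $n$ and rank at most $m$.
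\begin{enumerate}
\item (One layer.) If $m=n\geq 8d$, $d\geq2$ and $L=D+1$, then $(n/5d)^d\leq\cost\leq3n(en/d)^d$.
\item (Down to two layers.) If $m=n$ and $D=2$, then $\cost=\Theta\big(n^{d(L-2)+1}\big)$ as $n\to\infty$, for fixed $L$ and $d\geq2$.
\item (All depths.) If $n\geq16$ and $2\leq m\leq\min(d,n)$, then, with universal constants,
$$\log\cost=\Theta\Big(\frac LD\,m\log\frac{en}{m}\Big).$$
In particular, $\cost=2^{\Theta(nL/D)}$ when neither the dimension nor the rank is restricted.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:cor} checks the constants.

\begin{remark}
When only units are counted, one surplus layer can be as expensive as arbitrarily many. By Item 3 of Theorem~\ref{thm:upper}, a network with $N$ units and any depth has $\cost_D\leq N2^{O(N/D)}$. For $N\geq16(D+1)$, Theorem~\ref{thm:lower} with $n=\lfloor N/(D+1)\rfloor$ and $m=d=\lfloor n/8\rfloor$ gives a network of depth only $D+1$ that requires $2^{\Omega(N/D)}$ units for small constant loss. This is the hierarchy of \cite{safranlayers} with the optimal order of growth in the exponent.
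\end{remark}

\begin{remark}
The measure in Theorem~\ref{thm:lower} has finite support inside the open ball. It can be smoothed by a sufficiently narrow kernel at the cost of halving $B_0$, because $f$ is Lipschitz and a translate of $\hat f$ is a network of the same shape. It remains highly concentrated. For well-spread measures, superpolynomial separations between large constant depths would settle open problems on threshold circuits \cite{vardi}, and we make no progress on those.
\end{remark}

Our last theorem concerns rates. Its lower bound uses the uniform measure and a single Lipschitz target for all $N$.

\begin{theorem}\label{thm:rates}
Let $d\geq2$ and $D\geq2$.
\begin{enumerate}
\item For every probability measure $\mu$ on $B_d(r)$ and every $f\in L^2(\mu)$,
$$\alpha_{D+1}(f)\leq(d+1)\,\alpha_D(f).$$
\item Let $\mu$ be uniform on $B_d(r)$. For every $\kappa<d$ there is a Lipschitz function $f$ such that $\alpha_D(f)$ and $\alpha_{D+1}(f)$ are positive and finite, and
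$$\alpha_{D+1}(f)>\kappa\,\alpha_D(f).$$
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:rates}. The corresponding ratio for the classes $\mathcal G_K$ of \cite{bresler} is $1+1/D$.

\begin{remark}
Some gaps remain. We do not locate within $[d,d+1]$ the exponent of one layer for $D\geq3$, or the best ratio in Theorem~\ref{thm:rates}. For networks of unrestricted rank in fixed dimension, our bounds on the exponent of $n$ are $d\lceil(L-D)/(D-1)\rceil$ and $d(L-D)+1$, which are far apart when $D$ and $L-D$ are both large.
\end{remark}

\section{Technical Results}
\label{sec:technical}
The upper bound needs a count of activation patterns. The lower bounds need a folding map, and a small function on which to finish.

\subsection{Activation Patterns}
In a composition of layers, let $u_{ij}(z)$ be the argument of $\sigma$ in unit $j$ of layer $i$ on input $z$. The \emph{pattern} of $z$ is the array of bits that records which $u_{ij}(z)$ are strictly positive. The following bound is standard, and Appendix~\ref{app:patterns} recalls the proof.

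\begin{lemma}\label{lem:patterns}
A composition of $k$ layers of size at most $n$, whose first weight matrix has rank at most $m$, has at most $R(n,m)^k$ patterns.
\end{lemma}

\subsection{Sheared Grids}
\label{sec:grids}
Fix integers $m,b\geq2$. Let $Q=[-1,1]^m$, and for $a\in[b]$ let $I_a=\big[\frac a{b+1},\frac{a+1/2}{b+1}\big]$. These are disjoint subintervals of $(0,1)$. Given vectors $q_{j,a}\in\RR^m$, for $j\in[m]$ and $a\in[b]$, and a number $\lambda>0$, define
$$p_\ba=\sum_{j=1}^mq_{j,a_j},\qquad\phi_\ba(y)=p_\ba+\lambda y\qquad\text{for }\ba=(a_1,\dots,a_m)\in[b]^m .$$

\begin{lemma}[General position]\label{lem:grid}
One can choose $q_{j,a}\in[0,1]^m$ and $\lambda\geq b^{-C_m}$, where $C_m$ depends only on $m$, so that:
\begin{enumerate}
\item $\phi_\ba(Q)\subseteq I_{a_1}\times\dots\times I_{a_m}$ for every $\ba$;
\item every hyperplane meets at most $2^{m-1}$ of the $b^m$ cubes $\phi_\ba(Q)$;
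\item every hyperplane meets at most $m$ of the $b$ cubes $\phi_{(a,1,\dots,1)}(Q)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:grid}. From now on we fix such a choice. Let $\psi_j:\RR\to\RR^m$ be the continuous function that equals $q_{j,a}$ on $I_a$, is affine between consecutive intervals, and is constant to the left of $I_1$ and to the right of $I_b$. The \emph{folding map} is
$$\Phi(x)=\frac1\lambda\Big(x-\sum_{j=1}^m\psi_j(x_j)\Big).$$
Item 1 of Lemma~\ref{lem:grid} gives
\begin{equation}\label{eq:fold}
\Phi(\phi_\ba(y))=y\qquad\text{for all }y\in Q\text{ and }\ba\in[b]^m .
\end{equation}
Each $\psi_j$ has at most $2b-2$ breakpoints, and $x_j=\sigma(x_j)-\sigma(-x_j)$. Hence $\Phi$ is a layer of $2bm$ units followed by an affine map into $\RR^m$. In the iterate $\Phi^t$, each affine map is absorbed into the following layer. All resulting weight matrices factor through $\RR^m$ and so have rank at most $m$.

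Let $\varphi$ be a random affine bijection of $\RR^m$, taking finitely many values, with $\varphi(Q)\subseteq Q$. We call it \emph{$\rho$-evasive} if each fixed hyperplane meets $\varphi(Q)$ with probability at most $\rho$. By Lemma~\ref{lem:grid}, the map $\phi_\ba$ with $\ba$ uniform is $\frac12(2/b)^m$-evasive, and the map $\phi_{(a,1,\dots,1)}$ with $a$ uniform is $\min(1,m/b)$-evasive.

\begin{lemma}[Composition]\label{lem:compose}
If $\varphi$ is $\rho$-evasive, $\varphi'$ is $\rho'$-evasive, and they are independent, then $\varphi\circ\varphi'$ is $\rho\rho'$-evasive.
\end{lemma}
\begin{proof}
If a hyperplane $H$ meets $\varphi(\varphi'(Q))$, then $H$ meets $\varphi(Q)$ and the hyperplane $\varphi^{-1}(H)$ meets $\varphi'(Q)$. The first event has probability at most $\rho$. Given $\varphi$, the second has probability at most $\rho'$.
\end{proof}

\subsection{Corners}
One layer cannot compute $\max(0,y_1,y_2)$ exactly, because its creases are whole lines \cite{mukherjee}. We need a version of this obstruction that forces a constant loss.

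\begin{lemma}\label{lem:corner}
For every integer $S\geq1$ there are $\delta>0$ and a finitely supported probability measure $\nu$ on $[-1,1]^2$ such that the function
$$g(y_1,y_2)=\clip\big((y_2-4\sigma(-y_1))/\delta\big)$$
satisfies $\int(g-h)^2\,d\nu\geq1/1440$ for every network $h$ of depth one with at most $S$ units.
\end{lemma}

The proof, in Appendix~\ref{app:corner}, uses $4S$ finite difference tests at different scales. Each unit affects at most two of them.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}
We first compress one block of consecutive layers, and then divide the network into blocks.

\subsection{One Block}

\begin{lemma}\label{lem:merge}
Let $F$ be a composition of $k+2$ layers, $k\geq0$, with $U$ units in all. Suppose that its first $k$ layers have $P$ patterns, where $P=1$ if $k=0$. There are a linear map $\Sigma$ and, for each $K\geq1$, a composition $F_K$ of two layers of size at most $UP$, such that:
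\begin{enumerate}
\item for each input $z$, we have $\Sigma F_K(z)=F(z)$ for all sufficiently large $K$;
\item $\Sigma F_K$ is bounded on bounded sets, uniformly in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=(s_{ij})$ be one of the $P$ patterns. In unit $j$ of each layer $i\leq k$, replace $\sigma$ by multiplication by $s_{ij}$. For $i\leq k+1$ this turns $u_{ij}$ into an affine function $u^s_{ij}$ of $z$. Define
$$\pi_s(z)=\sum_{i\leq k}\Big(\sum_{j:\,s_{ij}=1}\sigma\big(1-Ku^s_{ij}(z)\big)+\sum_{j:\,s_{ij}=0}\sigma\big(Ku^s_{ij}(z)\big)\Big)\geq 0.$$
If $s$ is the pattern of $z$, then $u^s_{ij}(z)=u_{ij}(z)$ for all $i\leq k+1$, and $\pi_s(z)=0$ for large $K$. Otherwise, let $i$ be the first layer in which $s$ differs from the pattern of $z$, and let $j$ be a unit of that layer where they differ. Then $u^s_{ij}(z)=u_{ij}(z)$, and the term of this unit is at least $1$ for large $K$.

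The first layer of $F_K$ contains, for every $s$, the units appearing in $\pi_s$ and the units $\sigma(u^s_{k+1,j})$. The second layer contains, for every $s$, the coordinates of
$$V_s(z)=\sigma\Big(W_{k+2}\,\big(\sigma(u^s_{k+1,j}(z))\big)_j-T_{k+2}-K\pi_s(z)\mathbf 1\Big),$$
where $\mathbf 1$ is the all-ones vector. Each layer has at most $UP$ units. Set $\Sigma F_K=\sum_sV_s$.

For fixed $z$ and large $K$, the summand of the true pattern equals $F(z)$ and all other summands vanish. This is Item 1. Each coordinate of $V_s$ lies between $0$ and the value obtained by omitting $K\pi_s$. That value is continuous in $z$ and independent of $K$, which gives Item 2.
\end{proof}

\subsection{Several Blocks}
Choose disjoint blocks of consecutive layers of $f$, and replace each block $F$ by $\Sigma F_K$. Absorb each $\Sigma$ into the next weight matrix or into the output vector, and call the resulting network $\hat f_K$. By induction over the blocks, $\hat f_K(x)=f(x)$ for each $x$ once $K$ is large, and $\hat f_K$ is bounded on $B_d(r)$ uniformly in $K$. By dominated convergence, the loss of $\hat f_K$ tends to $0$ for every $\mu$. It remains to choose the blocks. Write $h=\lfloor D/2\rfloor$.

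\paragraph{Item 1.} Take a single block, consisting of the first $L-D+2$ layers. The new depth is $D$. Here $U\leq(L-D+2)n$, and $P\leq R(n,m)^{L-D}$ by Lemma~\ref{lem:patterns}.

\paragraph{Item 2.} Write $L-D=k_1+\dots+k_h$ with $0\leq k_i\leq k$, and take $h$ blocks with $k_i+2$ layers. They fit, since $L-D+2h\leq L$, and the new depth is $D$. The first matrix of each block has rank at most $m$, so $UP\leq(k+2)nR(n,m)^k$ in each block.

\paragraph{Item 3.} Form the blocks greedily, starting from the input. While at least two layers remain, take the largest $k\geq0$ such that the next $k$ layers have at most $N/h$ units in total and are followed by at least two more layers. These $k+2$ layers form a block, for which $U\leq N$ and $P\leq2^{N/h}$. By maximality, a block that does not reach the end of the network has more than $N/h$ units, so there are at most $h-1$ such blocks. They are followed by one last block or by a single layer. The new depth is thus at most $2h\leq D$, and we pad it to $D$. \qed

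\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}
We begin by showing that each evasive map costs the competitor a layer.

\begin{lemma}\label{lem:peel}
Let $\hat f$ be a network on $\RR^m$ with layer sizes $S_1,\dots,S_D\leq1/\rho$. Let $\varphi_1,\dots,\varphi_t$ be independent and $\rho$-evasive, where $t\leq D$. With probability at least $\prod_{i\leq t}(1-\rho S_i)$, the function $\hat f\circ\varphi_1\circ\dots\circ\varphi_t$ agrees on $Q$ with a network with layer sizes $S_{t+1},\dots,S_D$. For $t=D$ this means an affine function.
\end{lemma}
\begin{proof}
The argument of a unit in the first layer is either constant or vanishes exactly on a hyperplane. With probability at least $1-\rho S_1$, none of these hyperplanes meets the convex set $\varphi_1(Q)$. The first layer is then affine on $\varphi_1(Q)$, and we absorb it and $\varphi_1$ into the second layer. Hence $\hat f\circ\varphi_1$ agrees on $Q$ with a network with layer sizes $S_2,\dots,S_D$. Now condition on $\varphi_1$ and repeat, using that the remaining maps send $Q$ into $Q$.
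\end{proof}

It is enough to construct $f$ on $\RR^m$ and $\mu$ on $Q$. Indeed, $x\mapsto(rx/\sqrt m,0)$ embeds $Q$ in $B_d(r)$, we can let $f$ ignore the last $d-m$ coordinates, and a network composed with this embedding is a network of the same shape.

Apply Section~\ref{sec:grids} with $b=\lfloor n/(2m)\rfloor$. Since $n\geq8m$, we have $b\geq4$ and $b\geq2n/(5m)$. Therefore
\begin{equation}\label{eq:b}
(b/2)^{mk}\geq X\qquad\text{and}\qquad b/m\geq n/(3m^2).
\end{equation}
Take $g$, $\delta$ and $\nu$ from Lemma~\ref{lem:corner} with $S=\lceil nX\rceil$.

\paragraph{The last two layers.}
Define a continuous function $\theta:\RR\to\RR$ as follows. On $I_a$, with $p=p_{(a,1,\dots,1)}$ having first two coordinates $p_1,p_2$, put
$$\theta(t)=-p_2/\lambda-4\sigma\big((p_1-t)/\lambda\big).$$
Let $\theta$ be affine between consecutive intervals, and constant to the left of $I_1$ and to the right of $I_b$. It has at most $3b$ breakpoints. Hence
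$$G(x)=\clip\big((x_2/\lambda+\theta(x_1))/\delta\big)$$
is a network of depth two and rank at most two, with layer sizes at most $3b+2\leq2bm$ and $2$. By Item 1 of Lemma~\ref{lem:grid},
\begin{equation}\label{eq:G}
G\big(\phi_{(a,1,\dots,1)}(y)\big)=g(y_1,y_2)\qquad\text{for all }y\in Q\text{ and }a\in[b].
\end{equation}

\paragraph{The target and the measure.}
Let
$$f=G\circ\Phi^{k(D-1)} .$$
This network takes values in $[0,1]$, has width at most $2bm\leq n$, and has rank at most $m$. Its depth is $k(D-1)+2$, which is at most $L$ because $k\leq(L-2)/(D-1)$. We pad it to depth $L$ with identity layers of size two.

Let each of $\varphi_1,\dots,\varphi_{D-2}$ be a composition of $k$ maps $\phi_\ba$. Let $\varphi_{D-1}$ have the form $\phi_{\ba^1}\circ\dots\circ\phi_{\ba^k}\circ\phi_{(a,1,\dots,1)}$. All indices are chosen independently and uniformly. By Lemma~\ref{lem:compose} and \eqref{eq:b}, each $\varphi_i$ is $1/(2X)$-evasive. Put $\varphi=\varphi_1\circ\dots\circ\varphi_{D-1}$. Equations \eqref{eq:fold} and \eqref{eq:G} give
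$$f(\varphi(y))=g(y_1,y_2)\qquad\text{for all }y\in Q .$$
Let $\mu$ be the law of $\varphi(y_1,y_2,0,\dots,0)$, where $(y_1,y_2)\sim\nu$ is independent of $\varphi$.

\paragraph{Bounding the loss.}
Let $\hat f$ have layer sizes $S_1,\dots,S_D\leq X$. Let $\mathcal E$ be the event that $\hat f\circ\varphi$ agrees on $Q$ with a network of depth one with $S_D\leq S$ units. On $\mathcal E$, Lemma~\ref{lem:corner} shows that the loss conditional on $\varphi$ is at least $1/1440$. Lemma~\ref{lem:peel} with $t=D-1$ now gives
$$\int(f-\hat f)^2\,d\mu\ \geq\ \frac{\mathbb P(\mathcal E)}{1440}\ \geq\ \frac1{1440}\prod_{i=1}^{D-1}\Big(1-\frac{S_i}{2X}\Big).$$
The product is at least $2^{1-D}$. If $\sum_iS_i\leq X$, it is at least $1-\sum_iS_i/(2X)\geq1/2$. These are the two bounds in the theorem.

Finally, let $D=2$ and $X'=Xn/(3m^2)$. Then $\varphi=\varphi_{D-1}$, and its innermost factor is $(m/b)$-evasive. By Lemma~\ref{lem:compose} and \eqref{eq:b}, $\varphi$ is $1/(2X')$-evasive. Since $X'\leq S$, the same argument applies with $X'$ in place of $X$. \qed

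\section{Proof of Theorem~\ref{thm:rates}}
\label{sec:rates}

\paragraph{Item 1.}
A network of depth $D+1$ with at most $N$ units has width at most $N$. By Item 1 of Theorem~\ref{thm:upper} with $m=d$, it is a limit in $L^2(\mu)$ of networks of depth $D$ with at most $3DN(N+1)^d$ units. Hence
$$E_D\big(f,\,3DN(N+1)^d\big)\leq E_{D+1}(f,N).$$
Since $E_D(f,\cdot)$ is nonincreasing, a rate $O(N^{-\alpha})$ at depth $D+1$ yields a rate $O(N^{-\alpha/(d+1)})$ at depth $D$.

\paragraph{Item 2: one scale.}
By rescaling we may take $r=\sqrt d$, so that $Q=[-1,1]^d\subseteq B_d(r)$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. For $b\geq4$, let $\Phi$ be the folding map with $m=d$, and put
$$F_b(x)=\sigma\big(\langle e_1,\Phi^D(x)\rangle\big).$$
This is a network of depth $D+1$ with at most $3dDb$ units. The coordinates of each $\psi_j$ lie in $[0,1]$ and have slopes of absolute value at most $2(b+1)$, and $\lambda\geq b^{-C_d}$. So there is $C=C(d,D)$ such that on $B_d(r)$ both $|F_b|$ and the Lipschitz constant of $F_b$ are at most $b^C$.

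Let $\hat f$ have depth $D$ and at most $(b/2)^d$ units. Apply Lemma~\ref{lem:peel} with $t=D$ to independent uniform maps $\phi_\ba$. It gives a composition $\varphi$ of $D$ such maps for which $\hat f\circ\varphi$ is affine on $Q$. On the other hand, $F_b(\varphi(y))=\sigma(y_1)$ by \eqref{eq:fold}. For $y$ uniform on $Q$, the mean square distance from $\sigma(y_1)=(y_1+|y_1|)/2$ to the affine functions is $\operatorname{Var}(|y_1|/2)=1/48$. The loss of $\hat f$ is therefore at least $\lambda^{dD}\mu(Q)/48$. After enlarging $C$, we obtain
\begin{equation}\label{eq:onescale}
\|F_b-\hat f\|\geq b^{-C}.
\end{equation}
This inequality extends to limits in $L^2(\mu)$ of such networks $\hat f$.

\paragraph{Item 2: all scales.}
Let $A\geq C+1$, $b_1=4$ and $b_{j+1}=2^{b_j}$. Define
$$f=\sum_{i\geq1}b_i^{-A}F_{b_i},\qquad f^{(j)}=\sum_{i\leq j}b_i^{-A}F_{b_i}.$$
The function $f$ is Lipschitz on $B_d(r)$, and $\|f-f^{(j)}\|\leq2b_{j+1}^{C-A}$. The partial sum $f^{(j)}$ is a network of depth $D+1$ with at most $6dDb_j$ units. Using it for $6dDb_j\leq N<6dDb_{j+1}$ shows that
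$$\alpha_{D+1}(f)\geq2(A-C).$$

Next, let $\hat f$ have depth $D$ and at most $N_j=\frac12(b_j/2)^d$ units. As in the proof of Item 1, $f^{(j-1)}$ is a limit of networks of depth $D$ with $O(b_{j-1}^{d+1})$ units, and this number is less than $N_j$ for large $j$. So \eqref{eq:onescale} applies to $b_j^A(\hat f-f^{(j-1)})$. For large $j$ it gives
$$\|f-\hat f\|\geq\|f^{(j)}-\hat f\|-\|f-f^{(j)}\|\geq b_j^{-A-C}-2b_{j+1}^{C-A}\geq\tfrac12b_j^{-A-C}.$$
Thus $E_D(f,N_j)\geq\frac14b_j^{-2(A+C)}$, and
$$\alpha_D(f)\leq2(A+C)/d .$$
Combined with Item 1, the two bounds show that both exponents are positive and finite. Their ratio is at least $d(A-C)/(A+C)$, which exceeds $\kappa$ when $A$ is large. \qed

\begin{thebibliography}{99}

\bibitem{leshno}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, pp.~861--867, 1993.

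\bibitem{barron}
A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Transactions on Information Theory}, vol.~39, pp.~930--945, 1993.

\bibitem{brunck}
F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff, ``Two ReLU layers is all you need,'' arXiv:2610.28587, 2026.

\bibitem{eldan}
R.~Eldan and O.~Shamir, ``The power of depth for feedforward neural networks,'' in \emph{Conference on Learning Theory}, 2016.

\bibitem{daniely}
A.~Daniely, ``Depth separation for neural networks,'' in \emph{Conference on Learning Theory}, 2017.

\bibitem{telgarsky}
M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Conference on Learning Theory}, 2016.

\bibitem{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{International Conference on Learning Representations}, 2018.

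\bibitem{chatziafratis}
V.~Chatziafratis, S.~G. Nagarajan, I.~Panageas, and X.~Wang, ``Depth-width trade-offs for ReLU networks via Sharkovsky's theorem,'' in \emph{International Conference on Learning Representations}, 2020.

\bibitem{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{yarotsky}
D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, pp.~103--114, 2017.

\bibitem{safranshamir}
I.~Safran and O.~Shamir, ``Depth-width tradeoffs in approximating natural functions with neural networks,'' in \emph{International Conference on Machine Learning}, 2017.

\bibitem{bresler}
G.~Bresler and D.~Nagaraj, ``Sharp representation theorems for ReLU networks with precise dependence on depth,'' arXiv:2006.04048, 2020.

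\bibitem{liaoming}
Y.~Liao and P.~Ming, ``Spectral Barron space for deep neural network approximation,'' \emph{SIAM Journal on Mathematics of Data Science}, 2025.

\bibitem{liaomingyu}
Y.~Liao, P.~Ming, and H.~Yu, ``Sharp uniform approximation for spectral Barron functions by deep neural networks,'' arXiv:2507.06789, 2025.

\bibitem{safranlayers}
I.~Safran, ``Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks,'' arXiv:2608.23877, 2026.

\bibitem{villani}
M.~J. Villani and N.~Schoots, ``Any deep ReLU network is shallow,'' arXiv:2306.11827, 2023.

\bibitem{safranmax}
I.~Safran, ``A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory,'' arXiv:2601.01417, 2026.

\bibitem{vardi}
G.~Vardi and O.~Shamir, ``Neural networks with small weights and depth-separation barriers,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

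\bibitem{mukherjee}
A.~Mukherjee and A.~Basu, ``Lower bounds over Boolean inputs for deep neural networks with ReLU gates,'' arXiv:1711.03073, 2017.

\bibitem{zaslavsky}
T.~Zaslavsky, ``Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes,'' \emph{Memoirs of the American Mathematical Society}, no.~154, 1975.

\bibitem{schwartz}
J.~T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{Journal of the ACM}, vol.~27, pp.~701--717, 1980.

\bibitem{odlyzko}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~47, pp.~124--133, 1988.

\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Activation Patterns - Proofs}
\label{app:patterns}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
The complement of at most $n$ hyperplanes in a space of dimension at most $m$ has at most $R(n,m)$ components \cite{zaslavsky}. It follows that $n$ affine functions on such a space have at most $R(n,m)$ patterns of strict positivity. To see this, choose one point for each pattern and subtract a small positive constant from all the functions. The chosen points keep their patterns and now lie on none of the zero sets, so they lie in distinct components.

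All the $u_{ij}$ depend on $z$ only through $W_1z$, which ranges over a space of dimension at most $m$. On the inputs with a given pattern in the first $i-1$ layers, the $u_{ij}$ agree with affine functions of $W_1z$. Each such pattern therefore has at most $R(n,m)$ extensions to layer $i$, and the lemma follows by induction.
\end{proof}

\subsection{Sheared Grids - Proofs}
\label{app:grid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Put
$$M=2m\,b^{m(m+1)},\qquad Z=4mM(b+1),\qquad\lambda=\frac1{4m\cdot m!\cdot Z^m}.$$
Since $b\geq2$, we have $\lambda\geq b^{-C_m}$ for a suitable $C_m$. Let the vectors $v_{j,a}$ be independent and uniform on $[M]^m$, and set
$$q_{j,a}=(4mMa\,e_j+v_{j,a})/Z\in[0,1]^m .$$
Coordinate $j$ of $p_\ba$ lies between $\frac{a_j}{b+1}+\frac mZ$ and $\frac{a_j+1/4}{b+1}$. As $\lambda\leq\frac1Z\leq\frac1{4(b+1)}$, Item 1 holds for every choice of the $v_{j,a}$.

Let $\chi_\ba\in\{0,1\}^{[m]\times[b]}$ be the indicator vector of $\{(j,a_j):j\in[m]\}$, and let $V$ be the integer matrix with columns $Zq_{j,a}$. Then $Zp_\ba=V\chi_\ba$. Call a tuple $(\ba^0,\dots,\ba^m)$ \emph{independent} if $\chi_{\ba^0},\dots,\chi_{\ba^m}$ are affinely independent. For such a tuple, the matrix $Y$ with columns $\chi_{\ba^i}-\chi_{\ba^0}$, $i\in[m]$, has rank $m$. So $\det(VY)$ is a polynomial of degree $m$ in the entries of $V$, and it is not the zero polynomial because $\det(Y^\top Y)>0$.

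By the Schwartz--Zippel lemma \cite{schwartz}, a nonzero polynomial of degree $m$ vanishes with probability at most $m/M$ when its variables are independent and uniform on sets of size $M$. There are at most $b^{m(m+1)}$ tuples. With probability at least $1/2$, then, $\det(VY)$ is a nonzero integer for every independent tuple. Fix such an outcome. For every independent tuple,
$$\big|\det(p_{\ba^1}-p_{\ba^0},\dots,p_{\ba^m}-p_{\ba^0})\big|\geq Z^{-m}.$$

Now replace each $p_{\ba^i}$ by any point $x^i\in\phi_{\ba^i}(Q)$. All points involved lie in $[0,1]^m$, so the entries of the matrix stay in $[-1,1]$, and each entry changes by at most $2\lambda$. Each of the $m!$ terms of the determinant changes by at most $2m\lambda$, so the determinant changes by at most $Z^{-m}/2$. Hence $x^0,\dots,x^m$ are affinely independent. In other words, no hyperplane meets all the cubes of an independent tuple.

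Let $\mathcal A$ be the set of indices of the cubes met by a given hyperplane. We have shown that the vectors $\chi_\ba$, $\ba\in\mathcal A$, span an affine subspace of some dimension $\ell\leq m-1$. This subspace projects injectively onto some $\ell$ coordinates, so it contains at most $2^{\ell}$ vectors with entries in $\{0,1\}$; this count goes back to \cite{odlyzko}. Item 2 follows. The vectors $\chi_{(a,1,\dots,1)}$, $a\in[b]$, are affinely independent, so at most $\ell+1\leq m$ of them lie in the subspace. This is Item 3.
\end{proof}

\subsection{Corners - Proofs}
\label{app:corner}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Let $M=4S$. For $i\in[M]$ and $c\in\{-1,0,1\}$ put
$$t_{i,c}=\frac c2+\frac i{4M},\qquad\delta_i=(34M)^{-i},$$
and let $\delta=\delta_M$. The numbers $t_{i,c}$ lie in $[-1,1]$, and any two of them differ by at least $1/(4M)$. \emph{Test} $i$ consists of the twelve points $(t_{i,c},\pm\delta_i)$ and $(t_{i,c},\pm2\delta_i)$. Let $\nu$ be uniform on the $12M$ points of all tests. For a function $h$ on the plane, define
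\begin{align*}
J_i(h,t)&=2h(t,\delta_i)-h(t,2\delta_i)-2h(t,-\delta_i)+h(t,-2\delta_i),\\
\Lambda_i(h)&=J_i(h,t_{i,-1})-2J_i(h,t_{i,0})+J_i(h,t_{i,1}).
\end{align*}
Thus $J_i$ measures the jump of $h$ across the line $y_2=0$, by linear extrapolation from both sides, and $\Lambda_i$ is a second difference of this jump. The squares of the twelve coefficients of $\Lambda_i$ sum to $60$.

We have $t_{i,-1}\leq-1/4$ and $t_{i,0},t_{i,1}>0$. Therefore $g$ agrees on the support of $\nu$ with the indicator of $\{y_1>0,\ y_2>0\}$, and $\Lambda_i(g)=-1$ for every $i$.

We claim that for every affine function $u$, we have $\Lambda_i(\sigma\circ u)\neq0$ for at most two values of $i$. If $u$ does not depend on $y_2$, then every $J_i(\sigma\circ u,t)$ is zero. Otherwise the zero set of $u$ is the graph $y_2=\ell(y_1)$ of an affine function $\ell$, and we have two observations.
\begin{enumerate}
\item If $|\ell(t)|\geq2\delta_i$, then $\sigma\circ u$ is affine on $\{t\}\times[-2\delta_i,2\delta_i]$, so $J_i(\sigma\circ u,t)=0$.
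\item If $|\ell(t)|\leq\delta_i$, then $J_i(\sigma\circ u,t)=\pm u(t,0)$, where the sign is that of $\partial u/\partial y_2$. This expression is affine in $t$.
\end{enumerate}
Say that $u$ \emph{touches} test $i$ if $|\ell(t_{i,c})|<2\delta_i$ for some $c$. By the first observation, $\Lambda_i(\sigma\circ u)=0$ for every untouched test. Suppose that $u$ touches tests $i<j<j'$. Then $|\ell|\leq2\delta_j$ at two points at distance at least $1/(4M)$, so the slope of $\ell$ has absolute value at most $16M\delta_j$. On all of $[-1,1]$ we get
$$|\ell|\leq2\delta_j+32M\delta_j\leq34M\delta_j\leq\delta_i .$$
By the second observation, $\Lambda_i(\sigma\circ u)=0$. Only the last two touched tests can give a nonzero value, which proves the claim.

Let $h$ be a network of depth one with at most $S$ units. By the claim, $\Lambda_i(h)=0$ for at least $M-2S=M/2$ tests. For each of them $\Lambda_i(g-h)=-1$, so by the Cauchy--Schwarz inequality the sum of $(g-h)^2$ over its twelve points is at least $1/60$. Hence
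$$\int(g-h)^2\,d\nu\geq\frac1{12M}\cdot\frac M2\cdot\frac1{60}=\frac1{1440},$$
as required.
\end{proof}

\subsection{Comparing the Bounds - Proofs}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:laws}]
Items 1 and 2 follow from Item 1 of Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower}, both applied with rank parameter $d$. In Theorem~\ref{thm:lower} we have $k=1$ for Item 1 and $k=L-2$ for Item 2.

For Item 3, write $\gamma=m\log(en/m)$. This is increasing in $m$ on $[1,n]$, so $\log(en)\leq\gamma\leq n$. In Item 2 of Theorem~\ref{thm:upper}, the inequality $\lfloor D/2\rfloor\geq D/3$ gives $k\leq3L/D$. Hence $\log\cost\leq\log((k+2)n)+k\gamma=O(\gamma L/D)$.

For the reverse inequality, apply Theorem~\ref{thm:lower} with rank parameter $m'=\min(m,\lfloor n/8\rfloor)\geq2$. There $k\geq\max(1,L/D-1)\geq L/(2D)$, so it suffices to show that $m'\log(n/(5m'))=\Omega(\gamma)$. If $m'=m$, this holds because $\log(x/5)/\log(ex)$ is bounded below by a positive constant for $x\geq8$. Otherwise $n/16\leq m'\leq n/8$, and $m'\log(n/(5m'))\geq\frac n{16}\log\frac85=\Omega(\gamma)$.
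\end{proof}

\end{document}
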